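# A Critical Dimension for Constant-Step Stochastic Gradient Descent in Inverse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex losses for inverse linear optimization can be minimized by the zero cost vector, so estimators are usually normalized. Li, Wu and Mao (2025) instead run stochastic gradient descent on a Fenchel-Young loss with a constant step and no normalization. We ask whether this recursion degenerates on a stream of noisy decisions. For every step size and every regularization level, including zero, we prove that the expected decision error of the last iterate vanishes, without margin, smoothness or identifiability conditions. Under a local growth and margin condition, the rescaled iterates converge to a Bessel process whose dimension δ is explicit. Convergence is almost sure if and only if δ > 2. Otherwise the iterate collapses toward zero infinitely often. For smooth risks and isotropic gradient noise, almost sure convergence holds exactly when there are at least four parameters. We also obtain the exact asymptotic cumulative regret and the limit law of the parameter error.

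## 1. Introduction

Inverse optimization infers an objective from the decisions it produces. A linear objective is determined only up to scale, and the zero objective explains every decision. This is the degeneracy problem. Its usual remedy is to confine the parameter to a sphere, a simplex or a hyperplane.

Li, Wu and Mao (2025) propose a Fenchel-Young (FY) loss for decisions observed with mean-zero noise, and report that it avoids degeneracy. Their theory concerns the empirical risk minimizer over a bounded set on which the cost stays away from zero. Their algorithm is a different object. It is stochastic gradient descent (SGD) with a constant step, and it never projects onto such a set. There are two reasons to expect it to fail: nothing visibly keeps it from the origin, and constant-step SGD with persistent noise normally stalls at a positive error.

In this paper, we determine the long-run behavior of this recursion when each step uses fresh data. The two difficulties offset each other. Noise spreads the iterate to distance of order $\sqrt n$ along the parameters that explain the decisions. At that distance a constant step hardly changes the direction, so the last iterate is consistent (Theorem 1).

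The escape is only diffusive, however. The scale follows a Bessel process (Theorem 2), and the iterate may return to the origin and lose what it has learned. We classify when this happens, including the critical case (Theorem 3). For a smooth risk, with features $A$, noise $W$ and unit true parameter $\theta^\star$, the decision error vanishes almost surely if and only if
$$\mathbb E|A^\top W|^2>3\,\mathbb E\langle A\theta^\star,W\rangle^2 .$$
The step size, the regularizer and the feasible region do not enter this criterion. Theorems 4 and 5 give the rates.

### 1.1. Related Work

**Inverse Optimization.** Aswani et al. (2018) prove consistency under decision noise for the distance loss, which is NP-hard to minimize. Bärmann et al. (2017) obtain $O(\sqrt n)$ cumulative regret by online learning on a bounded parameter set, and Sakaue et al. (2025) relate this approach to the FY losses of Blondel et al. (2020). Sharper recent bounds concern exact decisions (Fatemi et al. 2026, Gupta et al. 2026) or a corruption budget (Cai et al. 2026). To our knowledge, the unnormalized last iterate has not been analyzed under persistent noise.

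**Constant-Step Gradient Methods.** On strongly convex problems, constant-step SGD converges to a nondegenerate stationary law (Dieuleveut et al. 2020). Exact convergence is known for separable classification, both for SGD with a small fixed step (Nacson et al. 2019) and for gradient descent on FY losses with any step (Bao et al. 2025). These results assume noiseless labels and a positive margin. Theorem 1 allows any step with noisy labels and no margin.

Several of our ideas have precedents. Arora et al. (2019) show that norm growth acts as a decaying step for scale-invariant losses. Sclocchi and Wyart (2023) study how SGD noise inflates perceptron weights on separable data. Kunin et al. (2021) derive conserved quantities of gradient flow from symmetries. Motion along minimizers is described in the small-step limit by Li, Wang and Arora (2022), and Bessel processes arise as candidate limits of low-temperature Langevin dynamics in Larsson (2026). Here the step and the noise stay fixed.

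**Near-Critical Markov Chains.** Our classification uses the Lyapunov method of Lamperti (1960). The closest result is that of Menshikov et al. (2020), building on Pinsky (2009). They classify planar zero-drift walks reflected in a region of width $r^\beta$ at distance $r$. For two parameters, our threshold agrees with theirs for normal reflection when $\beta=1-1/\kappa$, with $\kappa$ as in Assumption 2. Their theorem does not apply to SGD, which has no boundary and a drift throughout the space.

## 2. Problem Formulation

### 2.1. Forward and Inverse Optimization

A context $u$ determines a matrix $A(u)\in\mathbb R^{d\times p}$ and a nonempty compact set $\mathcal X(u)\subset\mathbb R^d$, which need not be convex. The forward problem has solution set
$$\mathcal X^\star(\theta;u)=\arg\max_{x\in\mathcal X(u)}\langle A(u)\theta,x\rangle .$$
All the sets $\mathcal X(u)$ lie in one bounded set, and $\mathcal X(U)$ is not almost surely a singleton. All maps and selections are measurable. We write $A=A(U)$ and normalize the true parameter to have Euclidean norm $|\theta^\star|=1$.

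**Noisy Observations.** We observe independent copies $(U_t,Y_t)$ of $(U,Y)$.

**Assumption 1 (Noisy Decisions).** Almost surely, $\mathcal X^\star(\theta^\star;U)$ is a single point $x^\star(U)$. Moreover, $Y=x^\star(U)+W$ with $\mathbb E[W\mid U]=0$. Both $\|A\|$ and $\xi=A^\top W$ have finite fourth moments, and $\Sigma=\mathbb E\xi\xi^\top$ is positive definite.

**Error Metrics.** The decision error, with ties broken in the worst way, is
$$D(\theta)=\mathbb E\max_{x\in\mathcal X^\star(\theta;U)}|x-x^\star(U)|^2 .$$
A policy is a selection $\pi(u)\in\mathcal X(u)$. Its regret is $\operatorname{Reg}(\pi)=\mathbb E\langle A\theta^\star,x^\star(U)-\pi(U)\rangle$.

### 2.2. Stochastic Gradient Descent with the FY Loss

Fix $\lambda\ge0$ and a regularizer $\Omega$ that is Lipschitz on $\bigcup_u\mathcal X(u)$. Let $x_\lambda(\theta;u)$ attain the maximum in the FY loss
$$L_\lambda(\theta;u,y)=\max_{x\in\mathcal X(u)}\{\langle A(u)\theta,x-y\rangle-\lambda\Omega(x)\}+\lambda\Omega(y).$$
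Write $\operatorname{Reg}_\lambda(\theta)$ for the regret of the policy $x_\lambda(\theta;\cdot)$. We study the recursion
$$\theta_{t+1}=\theta_t+\eta\,A(U_{t+1})^\top\big(Y_{t+1}-x_\lambda(\theta_t;U_{t+1})\big).\tag{1}$$
This is Algorithm 1 of Li, Wu and Mao (2025) with one fresh observation per step and no stopping rule. **All results below hold for every $\eta>0$, $\lambda\ge0$ and $\theta_0\in\mathbb R^p$.**

The suboptimality risk and its zero set are
$$f(\theta)=\mathbb EL_0(\theta;U,Y)=\mathbb E\max_{x\in\mathcal X(U)}\langle A\theta,x-x^\star(U)\rangle,\qquad \mathcal K=\{f=0\}.$$
The function $f$ is nonnegative, convex and positively homogeneous. Hence $\mathcal K$ is a closed convex cone containing $\theta^\star$. Membership in $\mathcal K$ does not make $D$ small: $0\in\mathcal K$, but $D(0)>0$.

## 3. Theoretical Analysis

Proofs are in the electronic companion. We write $\Rightarrow$ for convergence in law and $\omega_n=\theta_n/|\theta_n|$, defined arbitrarily if $\theta_n=0$.

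### 3.1. Decision Error

**Theorem 1 (Consistency of the Last Iterate).** *Under Assumption 1, the sequence $\theta_n/\sqrt n$ is tight, and each of its limit laws is concentrated on the relative interior of $\mathcal K$. Consequently,*
$$\mathbb ED(\theta_n)\to0\qquad\text{and}\qquad \sqrt n/|\theta_n|=O_P(1).$$
*If $\mathcal K$ has nonempty interior, then $\mathbb P(D(\theta_n)=0)\to1$.*

The theorem covers $\lambda=0$, so the escape from the origin does not rely on the regularizer. The noise keeps the iterate away from the whole relative boundary of $\mathcal K$, where ties can occur.

### 3.2. Degeneracy and the Critical Dimension

Theorem 1 concerns one late time. The behavior of the whole trajectory depends on how $f$ grows near $\theta^\star$.

**Assumption 2 (Growth and Margin).** We have $p\ge2$, and there are $\kappa>1$, $\gamma\in(0,1]$ and $C<\infty$ with the following properties.

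1. **Growth:** $f(\theta^\star+z)=F(z)(1+O(|z|^\gamma))$ as $z\to0$ with $z\perp\theta^\star$. Here $F$ is continuous, positive away from zero and positively homogeneous of degree $\kappa$.
2. **Margin:** every policy satisfies $\mathbb E|\pi(U)-x^\star(U)|\le C\operatorname{Reg}(\pi)^\gamma$.

The second condition is of the type introduced by Tsybakov (2004), and any positive exponent suffices. Define
$$\sigma^2=\theta^{\star\top}\Sigma\theta^\star,\qquad \delta=1+\Big(1-\frac1\kappa\Big)\Big(\frac{\operatorname{tr}\Sigma}{\sigma^2}-1\Big).\tag{2}$$
Let $\rho$ be the Bessel process of dimension $\delta$ started at zero. Thus $X=\rho^2$ solves $dX=\delta\,ds+2\sqrt X\,dB$, and $\rho_1^2\sim\chi^2_\delta$.

**Theorem 2 (Bessel Limit).** *Under Assumptions 1 and 2, in the topology of locally uniform convergence,*
$$\Big(\frac{\theta_{\lfloor ns\rfloor}}{\eta\sigma\sqrt n}\Big)_{s\ge0}\Rightarrow(\rho_s\,\theta^\star)_{s\ge0}.$$

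A scaling limit does not decide whether the chain itself returns to a bounded set. The next theorem does.

**Theorem 3 (Critical Dimension).** *Suppose Assumptions 1 and 2 hold.*

1. ***Escape:*** *if $\delta>2$, then almost surely $|\theta_n|\to\infty$, $\omega_n\to\theta^\star$ and $D(\theta_n)\to0$.*
2. ***Repeated Collapse:*** *if $\delta\le2$, there are constants $N_0,c>0$ such that, almost surely, $|\theta_n|\le N_0$ infinitely often and $D(\theta_n)\ge c$ infinitely often.*

When $\kappa=2$, the condition $\delta>2$ reads $\operatorname{tr}\Sigma>3\sigma^2$. If also $\Sigma\propto I$, then $\delta=(p+1)/2$, and convergence is almost sure exactly when $p\ge4$. Since $\delta$ is unchanged when $\Sigma$ is rescaled, neither a smaller step nor a lower noise level prevents collapse.

**Remark 1 (Normalization).** Under the same assumptions, if the iterate is rescaled to the unit sphere after every step, then $\liminf_n\mathbb ED(\theta_n)>0$. At a constant step, this standard remedy for degeneracy destroys consistency.

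### 3.3. Decision Regret and Parameter Error

**Theorem 4 (Exact Cumulative Regret).** *Under Assumptions 1 and 2,*
$$\lim_{n\to\infty}\frac1{\sqrt n}\sum_{t<n}\mathbb E\operatorname{Reg}_\lambda(\theta_t)=\sigma\sqrt2\,\frac{\Gamma((\delta+1)/2)}{\Gamma(\delta/2)} .$$

For the parameter error we specialize to smooth risks.

**Assumption 3 (Smooth Risk).** We have $p\ge2$, the function $f$ is $C^3$ near $\theta^\star$, and $H=\nabla^2f(\theta^\star)$ is positive definite on $\theta^{\star\perp}$. For all unit vectors $\omega$ near $\theta^\star$ and all policies $\pi$,
$$\mathbb E|\pi(U)-x_0(\omega;U)|\le C\big(\mathbb E\langle A\omega,x_0(\omega;U)-\pi(U)\rangle\big)^{1/2}.$$

This implies Assumption 2 with $\kappa=2$ and $\gamma=1/2$. Let $\Sigma_\perp$ be the compression of $\Sigma$ to $\theta^{\star\perp}$, and let $S$ solve $HS+SH=\Sigma_\perp$ on that subspace.

**Theorem 5 (Parameter Error).** *Suppose Assumptions 1 and 3 hold.*

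1. ***Last Iterate:*** *with $G\sim\mathcal N(0,S)$ independent of $\rho_1$,*
$$n^{1/4}(\omega_n-\theta^\star)\Rightarrow\frac{G}{\sqrt{\sigma\rho_1}},\qquad \sqrt n\operatorname{Reg}_0(\theta_n)\Rightarrow\frac{G^\top HG}{2\sigma\rho_1}.$$
2. ***Average:*** *for $\bar\theta_n=n^{-1}\sum_{t<n}\theta_t$,*
$$\bar\theta_n/|\bar\theta_n|-\theta^\star=O_P(n^{-1/2}),\qquad \operatorname{Reg}_0(\bar\theta_n)=O_P(n^{-1}).$$

None of the limits in Theorems 4 and 5 depends on $\eta$, $\lambda$ or $\Omega$. Averaging, in the manner of Polyak and Juditsky (1992), gives a root-$n$ estimator with no tuning.

## 4. Examples

The assumptions are checked in Section EC.5.

**Example 1 (Gaussian Features, Arbitrary Region).** Let $A=A_0+sA_1$, where $A_0$ is bounded and $s>0$. Let $A_1$ have independent standard normal entries, independent of $(A_0,\mathcal X(U))$. For $p\ge2$, uniqueness and Assumption 3 hold for every family of feasible regions, including integer programs. If $A_0=0$ and $W\not\equiv0$ is independent of $U$, centered, and has four moments, then $\Sigma\propto I$. The threshold is then $p\ge4$.

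**Example 2 (Noisy Perceptron).** Let $\mathcal X=[-1,1]$, $A(u)=u^\top$ and $U\sim\mathcal N(0,I_p)$. Flip each label with probability $q\in(0,1/2)$, and divide it by $1-2q$ to obtain $Y$. For $\lambda=0$, recursion (1) is a perceptron with the noise correction of Bylander (1994). Again $\Sigma\propto I$. Its direction converges almost surely for $p\ge4$, and only in probability for $p=2,3$.

**Example 3 (Balls).** Let $\mathcal X(u)$ be a centered ball and $d\ge p\ge2$. Suppose its radius and the $p$ singular values of $A(u)$ are bounded above and away from zero. Under Assumption 1,
$$D(\theta_n)=O_P(n^{-1/2}),\qquad D(\bar\theta_n)=O_P(n^{-1}).$$
For comparison, the bound that Li, Wu and Mao (2025) state for the empirical minimizer over balls has order at least $\lambda^2+\lambda^{-1}n^{-1/2}$, which is at best $n^{-1/3}$.

**Example 4 (Boxes).** Example B of Li, Wu and Mao (2025) illustrates degeneracy with $\mathcal X=[-1,1]^p$, $A(u)=-\operatorname{diag}(u)$, uniform contexts and Gaussian noise. Here $\mathcal K$ is an orthant. By Theorem 1, the decision error is exactly zero with probability tending to one. This holds also at $\lambda=0$. They report poor results at $\lambda=0$, but their experiments reuse a fixed sample.

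## 5. Conclusion

On a stream of noisy decisions, unnormalized constant-step SGD is consistent for every choice of its tuning parameters. Under local growth and margin conditions, the single number $\delta$ decides whether it escapes degeneracy permanently. Our results are asymptotic with $p$ fixed, and they assume fresh data at each step. Repeated passes over a fixed sample remain open.

---

# Electronic Companion

Replacing $(\theta_t,\lambda)$ by $(\theta_t/\eta,\lambda/\eta)$, we assume $\eta=1$. Constants $c,C>0$ may change from line to line. They may depend on the model, $\lambda$ and $\theta_0$, but not on time or on the current state.

## EC.1. Proof of Theorem 1

From state $\theta$, the increment is $\Delta=\xi+b$, where $b=A^\top(x^\star(U)-x_\lambda(\theta;U))$. It satisfies $|\Delta|\le\zeta:=|\xi|+C\|A\|$, with $\mathbb E\zeta^4<\infty$. Since $\mathbb E[\xi\mid U]=0$, we have $\mathbb E\Delta\Delta^\top=\Sigma+\mathbb Ebb^\top$. Put
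$$N=|\theta|,\qquad g=-\mathbb Eb,\qquad \mathcal LV(\theta)=\mathbb EV(\theta+\Delta)-V(\theta).$$
Feasibility and optimality of $x_\lambda$ give, for all $v$,
$$\langle g,v\rangle\le f(v),\qquad \langle g,\theta\rangle=f(\theta)-\varepsilon,\qquad 0\le\varepsilon\le C\,\mathbb E|x_0(\theta;U)-x_\lambda(\theta;U)|\le C,\tag{EC.1}$$
where $\varepsilon=\mathbb E\langle A\theta,x_0(\theta;U)-x_\lambda(\theta;U)\rangle$. Therefore, with $C$ independent of $v$,
$$\mathbb E|\theta+\Delta-v|^2\le|\theta-v|^2-2(f(\theta)-f(v))+C.\tag{EC.2}$$
If $v\in\mathcal K$, then $x^\star(U)$ is almost surely optimal for $v$. Using a countable dense subset of $\mathcal K$, we get that almost surely
$$\langle v,b\rangle\ge0\quad\text{for all }v\in\mathcal K.\tag{EC.3}$$
Let $\ell(\theta)=\operatorname{dist}(\theta,\mathcal K)$. A subscript $t$ denotes evaluation at $\theta_t$.

**Lemma EC.1.** *For $n\ge1$ and $M>0$,*
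$$\mathbb EN_n^4\le Cn^2,\qquad \mathbb P\big(\max_{t\le n}N_t>M\sqrt n\big)\le C/M^2,\qquad \sum_{t\le n}\mathbb Ef_t\le Cn .$$
*Moreover, $\mathbb E\ell_n^2=o(n)$.*

*Proof.* Take $v=0$ in (EC.2). Summing gives $\mathbb EN_n^2\le Cn$ and the third bound. The process $N_t^2+C(n-t)$, $t\le n$, is a nonnegative supermartingale, which gives the second. The first follows from
$$\mathcal LN^4=2N^2\mathcal LN^2+\mathbb E(2\langle\theta,\Delta\rangle+|\Delta|^2)^2\le C(1+N^2).$$

For the last claim we use the argument of Shamir and Zhang (2013). Let $m_k$ be the average of $\mathbb Ef_t$ over $k\le t\le n$. Summing (EC.2) from time $k$ with $v=\theta_k$ gives $m_k\le\mathbb Ef_k+C$. Hence
$$(n-k)m_{k+1}=(n-k+1)m_k-\mathbb Ef_k\le(n-k)m_k+C .$$
Since $m_0\le C$, we obtain $\mathbb Ef_n=m_n\le C\log(n+2)$.

By homogeneity and compactness, for each $a>0$ there is $C_a$ with $\ell\le aN+C_af$. Thus $\mathbb E\ell_n=o(\sqrt n)$. Finally, $\mathbb E\ell_n^2\le(\mathbb E\ell_n)^{2/3}(\mathbb EN_n^4)^{1/3}=o(n)$. ∎

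**Lemma EC.2.** *If $Z\in\mathcal K\setminus\operatorname{ri}\mathcal K$, there is $v\ne0$ with $Z+v\in\mathcal K$ and $\langle v,w-Z\rangle\ge0$ for all $w\in\mathcal K$.*

*Proof.* Work in the span of $\mathcal K$. The convex cone $T=\mathbb R_+(\mathcal K-Z)$ has nonempty interior, and $0\notin\operatorname{int}T$. Let $T^*$ be its dual cone. Suppose $T^*$ misses $\operatorname{int}T$. Separation then gives $w\ne0$ with $\langle w,\cdot\rangle\ge0$ on $T$ and $\langle w,\cdot\rangle\le0$ on $T^*$. Then $w\in T^*$, so $|w|^2\le0$, a contradiction. Take $v\in T^*\cap\operatorname{int}T$ and rescale it. ∎

*Proof of Theorem 1.* We look backward from time $n$. For $h\in\{2^{-j}:j\ge1\}$, let $k=\lfloor(1-h)n\rfloor$, and let $y$ be the projection of $\theta_k$ onto $\mathcal K$. Write $\theta_n-\theta_k=\Xi+P$, where $\Xi$ sums the terms $\xi$ and $P$ sums the terms $b$.

Apply (EC.2) from time $k$ with $v=y$ and with $v=0$. Since $y\perp\theta_k-y$, Lemma EC.1 gives
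$$\mathbb E|\theta_n-y|^2\le Chn+o(n),\qquad \mathbb E(|\theta_n|^2-|y|^2)\le Chn+o(n),$$
with $C$ independent of $h$. It follows that $\mathbb E|P|^2\le Chn+o(n)$ and
$$\mathbb E\langle y,P\rangle=\mathbb E\langle y,\theta_n-y\rangle\le\tfrac12\mathbb E(|\theta_n|^2-|y|^2)\le Chn+o(n).$$

Every subsequence has a further subsequence along which, jointly in $h$,
$$n^{-1/2}\big(\theta_n,(y,\Xi,P)_h\big)\Rightarrow\big(Z,(Z_h,B_h,P_h)_h\big).$$
Here $(B_h)$ is a Brownian motion with covariance $\Sigma$, sampled at the times $h$. Also $Z,Z_h\in\mathcal K$ and $Z=Z_h+B_h+P_h$. By (EC.3), $\langle w,P_h\rangle\ge0$ for all $w\in\mathcal K$.

Fatou's lemma bounds each of $\mathbb E\langle Z_h,P_h\rangle$, $\mathbb E|Z-Z_h|^2$ and $\mathbb E|P_h|^2$ by $Ch$. So the nonnegative variable $\langle Z,P_h\rangle$ has mean at most $Ch$. Summing over $h$ shows that $\langle Z,P_h\rangle/\sqrt h\to0$ almost surely.

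On the event $Z\notin\operatorname{ri}\mathcal K$, take $v$ from Lemma EC.2. Then
$$\langle v,B_h\rangle=\langle v,Z-Z_h\rangle-\langle v,P_h\rangle\le-\langle v,P_h\rangle\le\langle Z,P_h\rangle=o(\sqrt h).$$
But $B_h/\sqrt h\sim\mathcal N(0,\Sigma)$ for each $h$. By Blumenthal's zero-one law, this sequence almost surely visits every rational ball infinitely often. That contradicts the display for all $v\ne0$ at once. Hence $Z\in\operatorname{ri}\mathcal K$ almost surely.

For $w\in\operatorname{ri}\mathcal K$, we have $w-s\theta^\star\in\mathcal K$ for small $s>0$. Almost surely, $x^\star(U)$ is optimal for $w-s\theta^\star$ and uniquely optimal for $s\theta^\star$. It is therefore uniquely optimal for $w$. Compactness of $\mathcal X(U)$ and dominated convergence give $D(\theta)\to D(w)=0$ as $\theta\to w$. In particular $0\notin\operatorname{ri}\mathcal K$. As $D$ is bounded and scale invariant, the remaining claims follow from the continuous mapping and portmanteau theorems. ∎

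## EC.2. Drift Estimates

From now on Assumption 2 holds. Write $e=\theta^\star$ and $\theta=re+z$ with $z\perp e$.

If $\mathcal K$ contained a vector $v$ not parallel to $e$, then $e+sv\in\mathcal K$ for $s>0$, contradicting the growth condition. Since also $0\notin\operatorname{ri}\mathcal K$, we get $\mathcal K=\mathbb R_+e$. Thus $\ell=|\theta-r_+e|$. For $\theta\ne0$ let $\phi=\ell/N$, so that $|\theta/N-e|\le2\phi$. For $N\ge1$ define
$$\psi=\phi+N^{-1/\kappa},\qquad \nu=\gamma/2,\qquad \mu=\nu/\kappa,\qquad \mathcal E=\psi^\nu(1+f).$$
Growth and compactness give
$$f\asymp N\phi^\kappa,\qquad 1+f\asymp N\psi^\kappa.\tag{EC.4}$$

The central object is the positive definite quadratic form
$$Q(\theta)=N^2-|z|^2/\kappa .$$
The mean gradient nearly conserves it, so its drift comes from the noise.

**Lemma EC.3.** *For $N\ge1$, we have $0\le-\langle g,e\rangle\le C\psi$ and $\mathbb E|b|^2\le C\psi^\nu$. Moreover,*
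$$\mathcal LQ=\delta\sigma^2+O(\mathcal E),\qquad \mathbb E\langle\nabla Q,\Delta\rangle^2=4Q\,(\sigma^2+O(\psi^\nu)).$$

*Proof.* By (EC.1),
$$0\le\operatorname{Reg}_\lambda(\theta)=-\langle g,e\rangle=\langle g,\theta/N-e\rangle-(f-\varepsilon)/N\le C\psi .$$
The same bound holds for $\lambda=0$. By the margin condition, both $x_\lambda(\theta;U)$ and $x_0(\theta;U)$ are within $C\psi^\gamma$ of $x^\star(U)$ in $L^1$. Hence $\varepsilon\le C\psi^\gamma$. Cauchy–Schwarz and boundedness of the decisions give $\mathbb E|b|^2\le C\psi^\nu$.

We next prove the approximate Euler identity
$$\langle g,z\rangle=\kappa f+O(\mathcal E).\tag{EC.5}$$
If $\psi$ is bounded below, then $\mathcal E\ge cN$ by (EC.4), and the identity is trivial. For small $\psi$, put $h=\psi^\nu$. The growth condition gives $f(\theta\pm hz)=(1\pm h)^\kappa f(\theta)(1+O(\psi^\gamma))$. By (EC.1),
$$\pm h\langle g,z\rangle\le f(\theta\pm hz)-f(\theta)+\varepsilon\le\pm h\kappa f+C\psi^\gamma(1+f).$$
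Dividing by $h$ proves (EC.5).

Consequently $\langle\nabla Q,g\rangle=2\langle g,\theta\rangle-\frac2\kappa\langle g,z\rangle=O(\mathcal E)$. Also
$$\mathbb EQ(\Delta)=\operatorname{tr}\Sigma-(\operatorname{tr}\Sigma-\sigma^2)/\kappa+O(\psi^\nu)=\delta\sigma^2+O(\psi^\nu).$$
Since $\mathcal LQ=-\langle\nabla Q,g\rangle+\mathbb EQ(\Delta)$, the first formula follows. The second follows from $\nabla Q=2N(e+O(\phi))$ and $Q=N^2(1+O(\phi))\asymp N^2$. ∎

The error $\mathcal E$ is large away from the ray $\mathcal K$. We absorb it with the correctors $J_k=N^k\phi^{2+\nu}$ for $k\in\{0,2\}$, setting $J_k(0)=0$.

**Lemma EC.4.** *Fix $\phi_0<1$. For $N\ge1$,*
$$\mathcal LJ_k\le N^{k-2}(-c\,\mathcal E+CN^{-\mu})$$
*holds if $k=2$, and also if $k=0$ and $\phi\le\phi_0$. For all $\phi$ we have $\mathcal LJ_0\le CN^{-2}$.*

*Proof.* The gradient is
$$\nabla J_k=N^{k-2}\phi^\nu\big[(2+\nu)(\theta-r_+e)-(2+\nu-k)\phi^2\theta\big].$$
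Its local Lipschitz constant is $O(\ell^\nu N^{k-2-\nu})$. For $|\Delta|\le N/2$ this gives
$$J_k(\theta+\Delta)-J_k(\theta)-\langle\nabla J_k,\Delta\rangle\le CN^{k-2}(\phi+|\Delta|/N)^\nu|\Delta|^2 .$$
The inequality also holds for $|\Delta|>N/2$, because then $J_k(\theta+\Delta)\le(3|\Delta|)^k$ and $|\nabla J_k|\le CN^{k-1}$.

By (EC.1), $\langle g,\theta-r_+e\rangle\ge f-C$ and $\langle g,\theta\rangle\le f$. Taking expectations,
$$\mathcal LJ_k\le N^{k-2}(-w\phi^\nu f+C\psi^\nu),\qquad w=2+\nu-(2+\nu-k)\phi^2\ge0 .$$
This proves the last claim. In the other two cases $w$ is bounded away from zero.

By (EC.4), $\phi\ge c\psi$ whenever $f\ge1$. So for a large constant $M$, the bracket is at most $-c\mathcal E$ when $f\ge M$. When $f<M$, (EC.4) gives $\psi^\nu\le\mathcal E\le CN^{-\mu}$, and the claim holds again. ∎

## EC.3. Proof of Theorem 3 and Remark 1

Let $\bar Q=\max(Q,1)$, and let $\Phi(q)$ be $\log q$ or $q^{-a}$, with $a>0$. For large $N$,
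$$\mathcal L\Phi(\bar Q)=\Phi'(Q)\mathcal LQ+\tfrac12\Phi''(Q)\,\mathbb E\langle\nabla Q,\Delta\rangle^2+O(N^{-3}).\tag{EC.6}$$
Indeed, on $\{|\Delta|\le N/2\}$ the second-order Taylor remainder is $O(|\Delta|^3/N^3)$. On the complement, the increment is $O(|\Delta|)$ and the Taylor terms are $O(|\Delta|^2/N^2)$. Both are $O(|\Delta|^4/N^3)$ there.

Since $\mathcal E\ge\psi^\nu\ge1/N$, Lemma EC.3 yields
$$\mathcal L\log\bar Q=\frac{(\delta-2)\sigma^2}{Q}+O\Big(\frac{\mathcal E}{N^2}\Big),\qquad \mathcal L\bar Q^{-a}=\frac{a(2+2a-\delta)\sigma^2}{Q^{1+a}}+O\Big(\frac{\mathcal E}{N^2}\Big).\tag{EC.7}$$

**Escape.** Let $\delta>2$, and choose $0<2a<\min(\delta-2,\mu)$. Put $V=\bar Q^{-a}+KJ_0$. For $K$ large, (EC.7) and Lemma EC.4 give
$$\mathcal LV\le-cN^{-2-2a}+CKN^{-2-\mu}\tag{EC.8}$$
when $\phi\le1/2$ and $N$ is large. The right side is negative for $N\ge N_0$, say.

For small $v_0>0$, the set $\{V<v_0\}$ lies inside $\{\phi\le1/2,\ N\ge N_0\}$. Hence $\min(V_t,v_0)$ is a nonnegative supermartingale and converges almost surely. By Theorem 1 it tends to zero in probability. So $V_t\to0$ almost surely, which means $N_t\to\infty$ and $\phi_t\to0$. Continuity of $D$ at $e$ gives $D(\theta_t)\to0$.

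**Repeated Collapse.** Let $\delta\le2$, choose $0<2a<\mu$, and put
$$V=1+\log\bar Q-\bar Q^{-a}+KJ_0\ge0 .$$
We first choose $\phi_0$. Since $Q=(1-1/\kappa)N^2+r^2/\kappa$ and $-C\le\langle g,e\rangle\le0$,
$$\langle\nabla Q,g\rangle\ge cf-C-Cr_+ .$$
Here $r_+=N\sqrt{1-\phi^2}$, and $f\ge cN$ for $\phi\ge1/2$. So there is $\phi_0<1$ such that $\mathcal LQ\le-cN$ when $\phi>\phi_0$ and $N$ is large.

Now choose $K$ large for this $\phi_0$. On $\{\phi\le\phi_0\}$, (EC.7) and Lemma EC.4 again give (EC.8). This includes $\delta=2$, because $2+2a-\delta\ge2a$. On $\{\phi>\phi_0\}$, (EC.6) and Lemma EC.4 give $\mathcal LV\le-c/N+CK/N^2$ for large $N$. Thus $\mathcal LV\le0$ outside some ball $\{N\le N_0\}$.

Started at any time and stopped on entering this ball, $V_t$ is a nonnegative supermartingale. On the event that the ball is never entered, $V_t$ is therefore almost surely bounded, and so is $N_t$. This event is null, because $N_t\to\infty$ in probability. Hence the ball is visited infinitely often.

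From any state in the ball,
$$\mathbb E[|z_{t+1}|^2\mid\theta_t]\ge\operatorname{tr}\Sigma-\sigma^2>0,\qquad \mathbb E[N_{t+1}^4\mid\theta_t]\le C .$$
By the Paley–Zygmund and Markov inequalities, with conditional probability at least $c$ we have both $|z_{t+1}|\ge c$ and $N_{t+1}\le C$. Then $\phi_{t+1}$ is bounded below. So is $D(\theta_{t+1})$, since
$$c\phi^\kappa\le f(\theta/N)\le(\mathbb E\|A\|^2)^{1/2}D(\theta)^{1/2}.$$
Lévy's conditional Borel–Cantelli lemma completes the proof.

The same one-step bound holds from every state on a fixed sphere, and rescaling does not change $D$. This proves Remark 1. ∎

## EC.4. Proofs of Theorems 2, 4 and 5

We use the following case of Ethier and Kurtz (1986, Chapter 7, Theorem 4.1).

**Lemma EC.5 (Diffusion Approximation).** *Let $\mathsf b$ and $\mathsf a$ be continuous drift and covariance coefficients whose martingale problem is well posed. Let $X^n$ be step processes built from square-integrable adapted sequences, with $X^n_0\to x$. Let $\mathsf B^n$ be the predictable part of $X^n$, and $\mathsf A^n$ the predictable covariation of its martingale part. Suppose that for all $R$ and $L$, up to the earlier of $L$ and the first time $|X^n|\ge R$:*

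1. *the largest squared jumps of $X^n$ and $\mathsf B^n$, and the largest jump of $\mathsf A^n$, tend to zero in mean;*
2. *$\mathsf B^n-\int_0^\cdot\mathsf b(X^n_s)\,ds$ and $\mathsf A^n-\int_0^\cdot\mathsf a(X^n_s)\,ds$ tend to zero uniformly in probability.*

*Then $X^n$ converges in law to the corresponding diffusion started at $x$.*

*Proof of Theorem 2.* For $N<1$ set $\psi=\mathcal E=1$. Lemmas EC.3 and EC.4, with $|g|^2\le\mathbb E|b|^2$, then give for all $\theta$
$$\mathcal LQ=\delta\sigma^2+O(\mathcal E),\qquad \operatorname{Var}Q(\theta+\Delta)=4\sigma^2Q+O(N^2\mathcal E+N+1),$$
$$\mathcal LJ_2\le-c\,\mathcal E+C\max(1,N)^{-\mu}.$$
By Theorem 1, $\sum_{t\le Ln}\mathbb E\max(1,N_t)^{-\mu}=o(n)$. Summing the last inequality, and separately stopping it when $J_2$ first exceeds a small multiple of $n$, gives
$$\sum_{t\le Ln}\mathbb E\,\mathcal E_t=o(n),\qquad \max_{t\le Ln}J_2(\theta_t)=o_P(n).\tag{EC.9}$$

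Apply Lemma EC.5 to $X^n_s=Q(\theta_{\lfloor ns\rfloor})/(\sigma^2n)$, with $\mathsf b=\delta$ and $\mathsf a(x)=4|x|$. This problem is well posed and defines the squared Bessel process (Revuz and Yor 1999, Chapters IX and XI). Before the stopping time we have $N=O(\sqrt n)$, so (EC.9) gives condition 2.

The jumps of $X^n$ are $O(\zeta_t/\sqrt n+\zeta_t^2/n)$, and $\mathbb E\max_{t\le Ln}\zeta_t^4=O(n)$. The jumps of $\mathsf B^n$ and $\mathsf A^n$ are $O(n^{-1/2})$. This gives condition 1, so $X^n\Rightarrow\rho^2$.

Finally, $\ell^{2+\nu}=J_2N^\nu$. By (EC.9) and Lemma EC.1, $\max_{t\le Ln}\ell_t=o_P(\sqrt n)$. Since $|\theta-\sqrt Q\,e|\le3\ell$, the theorem follows. ∎

*Proof of Theorem 4.* Taking the inner product of (1) with $e$ gives
$$\mathbb Er_n=r_0+\sum_{t<n}\mathbb E\operatorname{Reg}_\lambda(\theta_t).$$
By Theorem 2, $r_n/\sqrt n\Rightarrow\sigma\rho_1$. By Lemma EC.1 this sequence is uniformly integrable. The stated constant is $\sigma\mathbb E\rho_1$. ∎

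*Proof of Theorem 5.* We first show that, for all $\theta$,
$$|rg-Hz|\le C(1+f).\tag{EC.10}$$
By (EC.4), only small $\psi$ needs an argument. In that case (EC.1) and Assumption 3 give $\varepsilon\le C(\varepsilon/N)^{1/2}$, so $\varepsilon\le C/N$. The Hessian of $f$ is $O(1/N)$ within unit distance of $\theta$. For every unit vector $w$,
$$\langle g,w\rangle\le f(\theta+w)-f(\theta)+\varepsilon\le\langle\nabla f(\theta),w\rangle+C/N .$$
Hence $g=\nabla f(e+z/r)+O(1/N)=Hz/r+O(\phi^2+1/N)$, which is (EC.10).

For $\lambda=0$, the vector $g$ is a subgradient of $f$. Euler's identity therefore gives, for small $z\perp e$,
$$\operatorname{Reg}_0(e+z)=\langle z,\nabla f(e+z)\rangle-f(e+z)=\tfrac12z^\top Hz+O(|z|^3).$$
So both regret claims follow from the claims about directions.

**Last Iterate.** Taking $v=r_+e$ in (EC.2) gives $\mathcal L\ell^2\le-2f+C$, and $Nf\ge c\ell^2$. Let $T$ be the first time that $N_t>M\sqrt n$. The numbers $u_t=\mathbb E[\ell_t^2;T>t]$ satisfy
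$$u_{t+1}\le\Big(1-\frac{c}{M\sqrt n}\Big)u_t+C,$$
so $u_t\le CM\sqrt n$ for large $M$. With Lemma EC.1, this shows that $z_t/n^{1/4}$ is tight, uniformly over $t\le n$.

Now start the chain at deterministic points with $r/\sqrt n\to a>0$ and $z/n^{1/4}\to y$. Run it for $\lfloor L\sqrt n\rfloor$ steps, stopping if $|z|\ge Rn^{1/4}$. As long as $r\ge a\sqrt n/2$, we have $\psi=O(n^{-1/4})$ and $f=O(1)$.

By Lemma EC.3 and Doob's inequality, $r$ then moves by only $O_P(n^{1/4})$. So $r/\sqrt n\to a$ uniformly in probability during the run. By (EC.10), a step of $z$ has mean $-Hz/r+O(n^{-1/2})$, and its covariance is $\Sigma_\perp+o(1)$.

Apply Lemma EC.5 to $X^n_s=n^{-1/4}z_{\lfloor s\sqrt n\rfloor}$. The jump conditions again follow from $\mathbb E\zeta^4<\infty$. The limit is the Ornstein–Uhlenbeck process
$$dX=-a^{-1}HX\,ds+\Sigma_\perp^{1/2}dB,\qquad X_0=y .$$
Thus $n^{1/4}z/r$ at the end of the run converges in law to $X_L/a$. Since the starting sequence was arbitrary, the convergence is uniform for $(a,y)$ in compact subsets of $(0,\infty)\times e^\perp$. As $L\to\infty$, the law of $X_L/a$ tends to $\mathcal N(0,S/a)$, again uniformly on such sets.

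Use the Markov property at time $k=n-\lfloor L\sqrt n\rfloor$. By Theorem 2, $r_k/\sqrt n\Rightarrow\sigma\rho_1>0$, and $z_k/n^{1/4}$ is tight uniformly in $L$. Letting $n\to\infty$ and then $L\to\infty$ gives $n^{1/4}z_n/r_n\Rightarrow G/\sqrt{\sigma\rho_1}$. This proves part 1, because $\omega_n-e=z_n/r_n+O(|z_n/r_n|^2)$ when $r_n>0$.

**Average.** Lemma EC.3 and (EC.4) give $|\langle g,e\rangle|\,|z|\le C(1+f)$. Together with (EC.10), this yields
$$\mathcal L(rz)=-Hz+O(1+f).$$
Therefore
$$H\sum_{t<n}z_t=r_0z_0-r_nz_n+M_n+O\Big(\sum_{t<n}(1+f_t)\Big),$$
where $M_n$ is a martingale with $\mathbb E|M_n|^2\le C\sum_{t<n}\mathbb E(1+N_t^2)\le Cn^2$. By Lemma EC.1, every term on the right is $O(n)$ in $L^1$. So the component of $\bar\theta_n$ orthogonal to $e$ is $O_P(1)$. By Theorem 2, $\langle\bar\theta_n,e\rangle/\sqrt n\Rightarrow\sigma\int_0^1\rho_s\,ds>0$. This proves part 2. ∎

## EC.5. Verification of the Examples

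**Examples 1 and 2.** Let $h_{\mathcal X}$ be the support function of $\mathcal X$. Put $\Psi(w,s)=\mathbb Eh_{\mathcal X}(w+s\mathsf g)$, where $\mathsf g$ is standard normal. This function is jointly convex and smooth for $s>0$. Its derivatives are locally bounded, uniformly over sets $\mathcal X$ in a fixed ball. Up to a linear term, $f(\theta)=\mathbb E\Psi(A_0\theta,s|\theta|)$. So $f$ is smooth away from zero, and
$$H\succeq s\,\mathbb E[\partial_s\Psi(A_0e,s)]\,(I-ee^\top).$$
If $\mathcal X$ is not a singleton, then $h_{\mathcal X}$ is not affine. Strict Jensen gives $\Psi(w,s)>\Psi(w,0)$, and convexity gives $\partial_s\Psi>0$. Hence $H$ is positive definite on $e^\perp$.

For the margin condition, let $w=A\omega$ with $|\omega|=1$, and let $\iota=h_{\mathcal X}(w)-\langle w,\pi\rangle$. For $t>0$ and each coordinate vector $\mathbf e_j$, feasibility of $\pi$ and $x_0=x_0(\omega;U)$ gives
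$$t\,|\langle\mathbf e_j,\pi-x_0\rangle|\le h_{\mathcal X}(w+t\mathbf e_j)+h_{\mathcal X}(w-t\mathbf e_j)-2h_{\mathcal X}(w)+\iota .$$
Gaussian smoothing of a Lipschitz function has bounded second derivatives, so the right side has mean at most $Ct^2+\mathbb E\iota$. Optimizing over $t$ proves the margin condition. Taking $\iota=0$ proves uniqueness.

In the isotropic case of Example 1, $\Sigma=s^2\,\mathbb E|W|^2\,I$. In Example 2, $\Sigma=((1-2q)^{-2}-1)I$.

**Example 3.** With radius $a(U)$, the risk is $\mathbb E[a(U)|A\theta|]$ up to a linear term. It is smooth away from zero. Its Hessian at $e$ is positive on $e^\perp$ because $A$ is injective. If $x_0$ maximizes $\langle w,\cdot\rangle$ over a ball of radius $a$, then $\langle w,x_0-x\rangle\ge|w|\,|x-x_0|^2/(2a)$ for every feasible $x$. This gives the margin condition and $D\le C\operatorname{Reg}_0$ away from zero, so Theorem 5 applies.

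**Example 4.** The contexts are uniform on $[-1,1]^p$, the noise is standard normal, and $\theta^\star$ has no zero entry. Hence the true decision is almost surely unique and $\Sigma=I/3$. Finally, $\mathcal K=\{\theta:\theta_j\theta_j^\star\ge0\text{ for all }j\}$, which has nonempty interior.
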